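# Exactly Optimal Navigation From Correlated Visual Cues Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

A robot that navigates by unreliable landmarks must repeatedly decide whether to move or to wait for a better view. When successive observations are independent, this is the expected shortest path problem of Briggs, Scharstein, and Abbott, which reduces to a finite system of equations. We let the visibility of each edge of a directed graph follow its own two-state Markov chain, observed only from the tail of the edge. For every rational correlation strictly between 0 and 1, we show that it is undecidable whether a robot one edge from its goal should simply wait for that edge. This holds with unit lengths, out-degree three, and a constant number of correlated edges. There is also a single finite graph on which no computable strategy is exactly optimal. In contrast, for integer lengths, unit waiting time, bounded out-degree, and correlations bounded away from 1, we give a fully polynomial approximation scheme. Its strategies remember only $O(\log(1/\varepsilon))$ observations, whatever the size of the graph.

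## 1 Introduction

Briggs, Scharstein, and Abbott [9] model landmark-based navigation by a directed graph whose edges are visible only part of the time. Their planner minimizes the expected travel time, treating every observation as an independent trial. They point out [9, Section 3.1] that real observations are not independent, since occlusions and lighting conditions persist, and they recommend keeping a time-stamped history of observations. This raises two questions. Can a robot plan optimally from such a history, and how much of it does the robot need?

We answer both questions for the simplest model of persistence, a two-state Markov chain on each edge. We show that (1) exactly optimal planning is impossible in general, even if all parameters are known and the correlation is arbitrarily weak; and (2) for bounded degree and bounded correlation, a short history suffices for near-optimal planning in polynomial time.

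### 1.1 Optimal navigation

With independent observations, an optimal strategy is a ranking of the options at each landmark [9]. With correlated observations, the value of returning to a landmark depends on how long ago the robot was there. Each landmark therefore acts as a clock.

We construct graphs in which these clocks simulate a counter machine. The robot waits at a hub and occasionally leaves on a round trip. A trip costs nothing extra if its departure time encodes the next step of the machine, and it saves a little time if the machine accepts.

The difficulty is that the model is very restrictive. The robot cannot influence the environment, always knows its position, and may wait anywhere. Each clock can be read at only one node, and reading it also resets it.

### 1.2 Near-optimal navigation

The natural approximation is to forget old observations. Its error is not obviously small, since there is no discounting, routes may be long, and one sighting of a rarely visible edge can save a great deal of time. A coupling argument shows that the relative error decays exponentially in the length of the memory. The constants depend only on the out-degree and the largest correlation.

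### 1.3 Related work

For independent observations, value and policy iteration are studied in [8, 9], and Boutilier *et al.* [7] treat general decision processes with random action sets. When moving and waiting both take unit time, variants of Dijkstra's algorithm solve the problem [1, 3, 4].

Several authors have considered Markovian edges. Psaraftis and Tsitsiklis [18] solve acyclic networks with local observations, where a node once left is never revisited. Orda, Rom, and Sidi [17] prove intractability results for Markovian link delays. Das and Martel [11] show, in a related congestion model, that the best next node need not stabilize as more hops are allowed. Akrida *et al.* [1] let the traveler see the whole graph. They prove #P-hardness for chains with memory at least three and give an exact algorithm. Edges that never change give the stochastic Canadian traveler problem, which Fried *et al.* [12] show to be PSPACE-complete. We know of no earlier undecidability result for these routing models.

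Madani, Hanks, and Condon [15] prove undecidability for general partially observable Markov decision processes. Their reductions use probabilistic automata, in which the actions drive the hidden state. Here the hidden state is a set of independent bits that ignore the robot. Our construction borrows three ideas: the arithmetic encoding of counters, due to Minsky [16] and Conway [10]; the power of linear comparisons between clocks, known from timed automata [2]; and the use of squares as equality tests, familiar from probabilistic automata [6].

Finite-window approximations are analyzed by Kara and Yüksel [14] for discounted problems and by Golowich, Moitra, and Rohatgi [13] for finite horizons. We use the same kind of truncation. Our contribution there is a relative error bound for undiscounted travel time that is independent of the number of edges and of their probabilities.

### 1.4 Outline of the paper

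Section 2 defines the model and states the results. Section 3 turns a counter machine into a polynomial, and Section 4 turns the polynomial into a visibility graph. Section 5 determines how an optimal robot behaves in that graph. The approximation scheme is analyzed in Appendix A.

## 2 Navigation with correlated observations

We are given a finite directed graph with a start $s$ and a goal $g$ that is reachable from every node. Each edge $e$ has an integer length $l_e\ge1$, a rational probability $p_e\in(0,1]$, and a rational *persistence* $\lambda_e\in[0,1)$.

Time advances in ticks. Initially $e$ is visible with probability $p_e$, and otherwise blocked. At each tick it keeps its state with probability $\lambda_e$ and is otherwise redrawn from this initial distribution. Different edges are independent. An edge is *memoryless* if $\lambda_e=0$, and *sure* if in addition $p_e=1$.

At a node, the robot observes which outgoing edges are visible. It then either takes a visible edge $e$, which uses $l_e$ ticks, or waits for one tick. We write $E_{sg}$ for the least expected time to reach $g$. If all edges are memoryless, this is the model of [9] with unit waiting cost.

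### 2.1 The optimality equation

The *record* of a node is the last observation made there, together with its age. If $e$ was in state $o\in\{0,1\}$ when last observed $k$ ticks ago, it is now visible with probability

$$\lambda_e^k\,o+(1-\lambda_e^k)\,p_e. \tag{1}$$

The position and the records thus form the state $\sigma$ of a countable Markov decision process. The optimal remaining time $E(\sigma)$ is bounded, because the robot can follow a fixed path and wait for each edge. It vanishes at the goal and elsewhere satisfies

$$E(\sigma)=\mathbb E\Big[\min\,\big(l+E(\sigma')\big)\Big]. \tag{2}$$

The expectation is over the next observation. The minimum is over the available actions, with duration $l$ and resulting state $\sigma'$. A strategy is optimal if and only if it almost surely chooses minimizing actions (see [19, Chapter 7]). In particular, optimal strategies exist.

**Lemma 1** *Let $\Phi\ge0$ be bounded and zero at the goal. Suppose $\Phi$ satisfies (2) up to an additive error $\eta<1$ on a set of states closed under all actions. Then $(1-\eta)E\le\Phi\le(1+\eta)E$ on that set.*

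**Proof:** Sum the approximate equation over the first $t$ actions of a strategy, using that each action takes at least one tick. For an optimal strategy, $\Phi$ is at most $1+\eta$ times the expected time spent, plus a remainder that vanishes as $t\to\infty$. For the strategy that attains the minima for $\Phi$, it is at least $1-\eta$ times the expected time spent. □

### 2.2 The limits of exact planning

Fix a rational $\lambda\in(0,1)$. Call an edge *sticky* if $p_e=\frac12$ and $\lambda_e=\lambda$. Call a graph *$\lambda$-simple* if all lengths are 1, all out-degrees are at most 3, and every edge is memoryless or sticky.

If $s$ has a memoryless unit-length edge to $g$, then waiting for that edge and taking it uses $1/p_{sg}$ ticks in expectation. No algorithm can tell whether this is best.

**Theorem 1** *There is an absolute constant $k$ such that, for every fixed rational $\lambda\in(0,1)$, the following problem is undecidable. Given a $\lambda$-simple graph with at most $k$ sticky edges and a memoryless edge $s\to g$, decide whether $E_{sg}<1/p_{sg}$.*

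This leaves open the possibility that every graph has an optimal program, although we cannot find it. That fails too. Call a possibly randomized strategy *computable* if an algorithm approximates its action probabilities, to any requested precision, after every history that has positive probability under it.

**Theorem 2** *For every rational $\lambda\in(0,1)$ there is a $\lambda$-simple graph on which no computable strategy has expected travel time $E_{sg}$.*

### 2.3 An algorithm for near-optimal paths

The *window model* with memory $H\ge1$ is the process in which records older than $H$ ticks are erased. The edges concerned are drawn afresh when next observed. This process has finitely many states, so it can be solved exactly. Our algorithm solves it and uses the resulting strategy in the true environment.

**Theorem 3** *Fix $d\ge1$ and $\lambda\in(0,1)$, and consider graphs with out-degree at most $d$ and all $\lambda_e\le\lambda$. For each $\varepsilon\in(0,\frac12]$ there is an $H=O(\log(1/\varepsilon))$, depending only on $d$, $\lambda$, and $\varepsilon$, for which this strategy has expected travel time at most $(1+\varepsilon)E_{sg}$. The strategy, and an estimate of $E_{sg}$ with relative error at most $\varepsilon$, can be computed in time polynomial in $1/\varepsilon$ and the binary size of the input.*

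The proof is in Appendix A. We now turn to Theorems 1 and 2, keeping $\lambda$ fixed.

## 3 Encoding a computation in departure times

The robot will represent a machine configuration by the time at which it starts a trip. We first express the steps of the machine as linear relations between consecutive departure times.

### 3.1 From counter machines to linear rules

A *machine* has finitely many states and two nonnegative counters. An instruction leads from one state to another. It increments a counter, decrements a positive counter, checks that a counter is zero, or does nothing. Several instructions may be enabled at once. There is one accepting state, and no instruction leaves it.

A *rule* is a triple of integers $(a,b,c)$ with $b>4a>0$. It *takes* an integer $n$ to an integer $m$ if $am=bn+c$.

**Lemma 2** *For every machine there are finitely many rules, one of them called final, and a set of positive integers called codes, with the following properties.*

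*(i) Rules take codes to codes. If the final rule applies to a code, no other rule does.*

*(ii) Each configuration has arbitrarily large codes, which can be computed. Starting from any of them, the rules follow exactly the runs of the machine, with two rules per instruction and the final rule upon acceptance.*

**Proof:** Store the counters $(i,j)$ in a register $z=2^i3^j5^k$, where $k$ is arbitrary. Replace each instruction by two register operations, joined by a private intermediate state. An operation is enabled only if its result is an integer. With $\alpha\in\{2,3\}$ selecting the counter, the operations are:

| Instruction | First operation | Second operation |
|---|---|---|
| increment | $z\mapsto25\alpha z$ | $z\mapsto25z$ |
| decrement | $z\mapsto25z/\alpha$ | $z\mapsto25z$ |
| do nothing | $z\mapsto25z$ | $z\mapsto25z$ |
| zero check | $z\mapsto(25z+\rho)/\alpha$ | $z\mapsto25(\alpha z-\rho)$ |

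A zero check gets one pair for each $\rho\in\{1,\dots,\alpha-1\}$. One of these pairs is enabled exactly when $\alpha\nmid z$, and it multiplies $z$ by $625$. Add a final operation $z\mapsto25z$ from the accepting state to a new dead state.

Give the machine states color $\chi=0$ and all new states color $\chi=1$, so that every operation changes the color. Number the states $1,\dots,q_{\max}$, and choose primes with $\max(q_{\max},5)<\pi_0<\pi_1<2\pi_0$. The code of state $q$ with register $z\ge1$ is

$$n=\pi_0\pi_1\pi_{\chi(q)}\,z+q.$$

Consider an operation $z\mapsto(\beta z+\beta')/\alpha'$ from a state $q$ of color $\chi$ to a state $q'$, where $\alpha'\in\{1,2,3\}$. It becomes the rule

$$\alpha'\pi_\chi\,(m-q')=\pi_{1-\chi}\big(\beta(n-q)+\beta'\pi_0\pi_1\pi_\chi\big). \tag{3}$$

Its slope exceeds $\frac{25}{3}\cdot\frac12>4$.

Suppose (3) holds for an integer $m$ and a code $n$ with register $z$. Reducing modulo $\pi_\chi$ shows that the state of $n$ is $q$. Equation (3) then reads $\alpha'(m-q')=\pi_0\pi_1\pi_{1-\chi}(\beta z+\beta')$. Hence the operation is enabled and $m$ is the code of its result. The converse follows by substitution, and (i) and (ii) follow. □

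Call a code *winning* if some sequence of rules starting there ends with the final rule. A code of a configuration is winning exactly when the machine can accept from that configuration.

### 3.2 A polynomial that checks one step

Fix the machine, and let $N$ be a code of the initial configuration. From here through Section 5, *all constants depend only on the machine and on $\lambda$*, and asymptotic notation refers to $N\to\infty$. We take $N$ large enough that $m\ge2n$ whenever a rule takes $n\ge N$ to $m$.

For each rule put $G(u,v)=u^{b-a}-\lambda^{-c}v^b$. Then

$$G(\lambda^m,\lambda^{m-n})=\lambda^{(b-a)m}\big(1-\lambda^{am-bn-c}\big). \tag{4}$$

The last factor is zero if the rule takes $n$ to $m$. Otherwise its absolute value is at least $1-\lambda$.

Let $D_0=2+2\sum(b-a)$, summed over the non-final rules. Multiply the final rule by a positive integer so that its difference $r=b-a$ is at least $D_0$, and let $G_*$ be its polynomial. Define

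$$P_N(u,v)=\big((u-\lambda^N)^2+v^2\big)\Big(G_*^2-\tfrac12(1-\lambda)^2u^{2r}\Big)\prod_{\text{non-final}}G^2. \tag{5}$$

Its degree in $u$ is $D=D_0+2r\le3r$, and the coefficient of $u^D$ is a positive constant. If $D'$ is its degree in $v$, then

$$P_N(0,v)=c_1v^{D'-2}(\lambda^{2N}+v^2)\ge0 \tag{6}$$

with $c_1>0$. Its coefficients converge to those of the polynomial $P_\infty$ obtained by replacing $\lambda^N$ with $0$.

**Lemma 3** *There are constants $c_2,c_3>0$ with the following properties. We have $P_N(\lambda^N,0)=0$, and $P_N(\lambda^m,0)\ge c_2\lambda^{3rm}$ for integers $m>N$. For integers $m>n\ge N$, the value $P_N(\lambda^m,\lambda^{m-n})$*

- *is zero if a non-final rule takes $n$ to $m$;*
- *lies in $[-c_3\lambda^{4rn},0)$ if only the final rule does;*
- *is at least $c_2\lambda^{3rm}$ if no rule does.*

**Proof:** Put $u=\lambda^m$. If $v=0$ and $m=N$, the first factor of (5) vanishes. In all other cases it is at least $(1-\lambda)^2u^2$.

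If $v=0$, or if no rule applies, each remaining factor is at least $\frac12(1-\lambda)^2u^{2(b-a)}$. Since $D\le3r$, this gives both lower bounds. If a non-final rule applies, its factor vanishes.

If only the final rule applies, its factor equals $-\frac12(1-\lambda)^2\lambda^{2rm}$ with $m\ge2n$. The other factors are then positive and bounded. □

## 4 Building the graph

We first design an acyclic network in which a cooperative robot pays an expected toll of $P_N(u,v)$. We then make cooperation preferable, and convert tolls into travel time.

### 4.1 A toll network for the polynomial

Nodes of the network carry rational *tolls*, which may be negative and are zero unless stated. A *leaf* is a private node with no successor. To put a toll on an edge we subdivide the edge. Whenever an edge is subdivided, its first piece keeps its parameters and the other pieces are sure.

A *switch* is a node with one sure edge and one unreliable edge. A robot is *obedient* if it takes the unreliable edge when that edge is visible, and the sure edge otherwise. For such a robot, a chain of memoryless switches realizes any finite lottery with positive rational probabilities.

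The two directions of a sticky switch are called *onward* and *aside*. An obedient robot goes onward with probability $(1+\xi)/2$, and we call $\xi$ the *bias* of the switch. At a first visit the bias is $0$. By (1), it is $\lambda^k$ if the robot went onward at its last visit $k$ ticks ago, and $-\lambda^k$ if it went aside. This is true whichever direction carries the sticky edge, so we postpone that choice.

Substitute $U=(1+u)/2$ and $V=(1+v)/2$, and write

$$P_N=\sum_{j=0}^{D'}V^jP^{(j)}(U),\qquad Q_j=P^{(0)}+\dots+P^{(j)}.$$

Only $P^{(0)}$ contains $U^D$, so every $Q_j$ has degree $D$ and a positive leading coefficient. Division by $U-A$ gives

$$Q_j(U)=Q_j(A)+\sum_{i=1}^D\mu_{ji}\,U^{i-1}(U-A). \tag{7}$$

Here $\mu_{ji}=\sum_{k\ge i}q_{jk}A^{k-i}$, where $q_{jk}$ are the coefficients of $Q_j$. Fix an integer $A>1$ so large that all $\mu_{ji}$ are positive for $N=\infty$. Then fix an integer $C$ exceeding every $\sum_i\mu_{ji}$ for $N=\infty$. For large $N$ we still have $\sum_i\mu_{ji}<C$, and $\mu_{ji}/C\ge\mu$ for a constant $\mu>0$.

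The network has a *return node* $R$, nodes $B_0,\dots,B_{D'}$, and the following sticky switches. The constant $M$ is chosen in Lemma 4.

| Switch | Onward | Aside |
|---|---|---|
| $Y_j$, $1\le j\le D'$ | $Y_{j+1}$, or $B_{D'}$ if $j=D'$ | $B_{j-1}$ |
| $Z_i$, $1\le i\le D$ | toll $M$, then $X_i$ | leaf with toll $-M$ |
| $X_i$, $2\le i\le D$ | $X_{i-1}$ | leaf with toll $0$ |
| $X_1$ | toll $2C(1-A)$, then $R$ | leaf with toll $-2CA$ |

Node $B_j$ has toll $Q_j(A)$. It is followed by a lottery that leads to $Z_i$ with probability $\mu_{ji}/C$. With the remaining probability, the lottery leads to $R$ if $j=D'$ and to a leaf with toll $0$ otherwise.

The $X$ switches will measure the time since the start, and the $Y$ switches the time since the previous trip. A trip that reads the $X$ switches destroys the first measurement. It also passes a $Z$ switch, whose bias will make all later trips unprofitable.

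Let $f(\mathbf x,\mathbf y,\mathbf z)$ be the expected toll paid by an obedient robot from $Y_1$ until it has paid at a leaf or reached $R$. The arguments are the biases of the $X$, $Y$, and $Z$ switches. Each switch is visited at most once, so $f$ is multilinear.

**Lemma 4** *We have $f(u\mathbf1,v\mathbf1,\mathbf0)=P_N(u,v)$. Moreover, a constant $M>CA$ can be chosen so that the following holds for large $N$. Suppose $\mathbf z\ge0$, and put $\zeta=\max_iz_i$. If all $|x_i|\le\zeta$ and all $|y_j-v|\le\zeta$ for some $v\in[0,1]$, then $f(\mathbf x,\mathbf y,\mathbf z)\ge0$.*

**Proof:** Let $F_i$ be the expected toll from $X_i$. Always $|F_i|\le2CA$, and $F_i=2CU^{i-1}(U-A)$ when $\mathbf x=u\mathbf1$. The expected toll from $Z_i$ is

$$\tfrac12F_i+z_i\big(M+\tfrac12F_i\big). \tag{8}$$

For $\mathbf x=u\mathbf1$ and $\mathbf z=\mathbf0$, equation (7) shows that the expected toll from $B_j$ is $Q_j(U)$. If $\mathbf y=v\mathbf1$, the robot reaches a node $B_{j'}$ with $j'\ge j$ with probability $V^j$. The total is therefore $\sum_jV^jP^{(j)}(U)=P_N(u,v)$.

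The function $f(\cdot,\cdot,\mathbf0)$ does not depend on $M$ and has bounded coefficients. For biases in $[-1,1]$, it therefore has a Lipschitz constant $L$ in the maximum norm, independent of $M$ and $N$. Each $Z_i$ is reached with probability at least $\mu$. Thus (8) gives

$$f(\mathbf x,\mathbf y,\mathbf z)\ge P_N(0,v)-L\zeta+\mu(M-CA)\zeta.$$

By (6), any integer $M>CA+L/\mu$ will do. □

### 4.2 Orienting the switches

An optimal robot takes a visible edge only if it leads to the better successor. Define the *nominal value* of a node as the expected toll of an obedient robot from that node, counted as in $f$, when $N=\infty$ and all biases are zero. The nominal value of $Y_1$ is $P_\infty(0,0)=0$.

The two successors of every sticky switch have different nominal values. The difference, onward minus aside, is:

- $2C$ at $X_1$;
- $2^{3-i}C(\frac12-A)$ at $X_i$ for $i\ge2$;
- $2M+F_i>0$ at $Z_i$.

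At $Y_j$ we use $P_\infty(0,v)=c_1(2V-1)^{D'}$. The difference there is

$$\sum_{k\ge j}2^{j-k}P^{(k)}(\tfrac12)=c_12^j\sum_{k\ge j}(-1)^{D'-k}\binom{D'}k=\pm c_12^j\binom{D'-1}{j-1}\ne0.$$

We let each sticky edge point to the successor with the smaller nominal value.

At a memoryless switch with probability $p$, we put a toll $-(1-p)M'$ on the unreliable edge and a toll $pM'$ on the sure edge. These tolls have mean zero, so they change neither $f$ nor the nominal values of existing nodes. We choose the constant $M'$ so large that the unreliable edge is the better direction.

Now, *at every switch, the unreliable edge leads to the strictly smaller nominal value.*

### 4.3 From tolls to travel times

Since the robot may wait anywhere, it will move along a cycle only if moving has an advantage. One more sticky edge provides it. When that edge is blocked, staying away for a while improves the chance that it is visible at the next attempt. Put

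$$\delta=\frac{1-\lambda}2,\quad\gamma=1-\delta,\quad p_N=\frac{1-\lambda^N}2,\quad\theta=\gamma^{N-1}(1-p_N),\quad\kappa=N^{-2}.$$

Add four nodes:

- A node *decide* has sure edges to $Y_1$ and to a leaf with toll $0$.
- A node *offer* has toll $-\gamma$ and a sure edge to *decide*.
- A node *summons* has toll $\gamma-2$ and a sure edge to *decide*.
- The *hub* has memoryless edges of probability $\frac12$ to *offer* and to *summons*.

An offer lets the robot choose a departure time. A summons will be too attractive to refuse, so it lets chance choose the time.

Give $R$ the toll $\theta$. This toll is not counted in $f$ or in the nominal values. Subdivide edges so that the network falls into layers, with *offer* and *summons* in layer 1 and every edge advancing one layer. Place $R$ in the last layer, whose number is a constant. Join $R$ to the hub by a path of sure edges, so that the hub is layer $N$ as well as layer $0$. Without waiting, every round trip now takes exactly $N$ ticks.

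A *terminal of value $t\ge1$* is a node whose only edge is memoryless, leads to $g$, and has probability $1/t$. Its expected remaining time is $t$. Define

$$K=\frac2\delta,\qquad\Phi_h(p)=1+\frac p\delta+(1-p)K=K+1-\frac p\delta.$$

Let $K_1,\dots,K_N$ be the arithmetic progression from $K_1=\Phi_h(\delta)=K$ down to $K_N=\Phi_h(p_N)$. Its step is $\Delta=(p_N-\delta)/(\delta(N-1))=\Theta(1/N)$, and $K_N\ge1+3/(2\delta)$.

We complete the graph with terminals and *exit* edges.

1. The hub gets a sticky exit to a terminal of value $1/\delta$.
2. A leaf with toll $t$ in layer $k$ becomes a terminal of value $K_k+\kappa\gamma^{1-k}t$.
3. Every other node, with toll $t$ in layer $k\in\{1,\dots,N-1\}$, gets a memoryless exit of probability $\delta$. It leads to a terminal whose value $\ell$ is determined by

$$1+\delta\ell+\gamma K_{k+1}=K_k+\kappa\gamma^{1-k}t. \tag{9}$$

We call the nodes in item 3 *inner nodes*. Nonzero tolls are bounded and occur only in the layers up to $R$, so $\kappa\gamma^{1-k}t=O(\kappa)$. Hence $\ell=K_{k+1}-1/\delta+o(1)$. For large $N$, all terminal values exceed $1$, and $\ell<K_{k+1}-1$.

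With all lengths equal to 1, the graph is $\lambda$-simple. It has $2D+D'+1$ sticky edges, a number that depends only on the machine.

## 5 The behavior of an optimal robot

For now, let the robot start at $X_D$ with no records. We set the clock so that this *initial trip* is in layer $k$ at time $k$. It then reaches the hub, if at all, at time $N$. All statements in this section are for sufficiently large $N$.

### 5.1 Local decisions

Let $\Phi$ equal $K_k$ at the inner nodes of layer $k$, and the terminal's value at each terminal. At the hub let $\Phi=\Phi_h(p)$, where $p$ is the current probability that its exit is visible.

**Lemma 5** *In every reachable state, $E=\Phi+O(\kappa)$. Taking a visible exit is always the unique optimal action, and waiting at an inner node is never optimal.*

**Proof:** We check (2) for $\Phi$. It is exact at terminals.

At the hub, suppose first that the exit is visible. The exit leads to value $1/\delta$, waiting leads to $\Phi_h(\gamma)=1/\delta+2$, and the other edges lead to $K$. If the exit is blocked, every action leads to value $K$. So (2) is exact at the hub.

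At an inner node of layer $k$, the exit leads to $\ell<K_{k+1}-1$ and waiting leads to $K_{k+1}+\Delta$. Every other edge leads to $K_{k+1}+O(\kappa)$, and at least one of them is sure. This includes $k=N-1$, because on arrival the hub's record is absent or at least $N$ ticks old, so that $|p-p_N|\le\lambda^N$. By (9), the error in (2) is $O(\kappa)$.

Lemma 1 now gives $E=\Phi+O(\kappa)$. The claimed preferences hold for $\Phi$ with margin at least $\Delta-O(\kappa)$. Since $\kappa=o(\Delta)$, they hold for $E$. □

From now on we consider only states reached by taking visible exits and never waiting at inner nodes. In layer $k$ write

$$E=K_k+\kappa\gamma^{1-k}W.$$

At a leaf, $W$ is the toll. At an inner node with toll $t$, equations (2) and (9) give

$$W=t+\mathbb E\big[\min W(\text{successor})\big], \tag{10}$$

where the minimum is over the visible edges other than the exit.

Suppose the robot is at the hub and the exit is blocked. Write its expected remaining time, averaged over the two memoryless edges, as $1+K+\kappa(J-1)$. Before the observation, its value is then

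$$E=\Phi_h(p)+(1-p)\,\kappa\,(J-1),\qquad p\in\{\delta,\ p_N,\ \tfrac12\}. \tag{11}$$

Lemma 5 shows that $J=O(1)$ uniformly.

Let $J'$ be the value of $J$ after one more tick of waiting. Let $I$ be the value of $W$ at *decide* if the robot leaves now. Each of the three actions costs $1+K$ plus $\kappa$ times the following amount:

$$\text{summons: }\gamma-2+I,\qquad\text{offer: }-\gamma+I,\qquad\text{wait: }-\gamma+\gamma J'. \tag{12}$$

Equation (11) also determines $W$ at $R$ in terms of the value of $J$ on arrival at the hub. On a round trip $p=p_N$, and on the initial trip $p=\frac12$. These give, respectively,

$$W(R)=\theta J\qquad\text{and}\qquad W(R)=\theta_0+\tfrac12\gamma^{N-1}J, \tag{13}$$

where $\theta_0=\theta-\gamma^{N-1}\big(\frac12+\lambda^N/(2\delta\kappa)\big)$. In both cases $W(R)=o(1)$.

**Lemma 6** *When the exit is blocked, obedience is the unique optimal action at every switch, and taking a visible summons is the unique optimal action at the hub. Consequently*

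$$I=\min\big(0,\ f+\theta\,\mathbb E[J_{\rm ret}]\big),\qquad J=\tfrac12I+\tfrac14\min(I,\gamma J')+\tfrac14\gamma J'. \tag{14}$$

*The expectation is over an obedient passage from $Y_1$ with all exits blocked. The variable $J_{\rm ret}$ is the value of $J$ on return, or $0$ if the passage ends at a leaf.*

**Proof:** A sticky switch is revisited only after at least $N$ ticks, so its bias is at most $\lambda^N$ in absolute value. Tolls and lottery probabilities converge as $N\to\infty$, and $W(R)=o(1)$.

Apply (10) backward through the constantly many layers from $R$ to $Y_1$. Suppose $W$ is within $o(1)$ of the nominal value at both successors of a switch. By Section 4.2 the unreliable edge is then strictly better, so $W$ is within $o(1)$ of the nominal value at the switch too. This proves obedience. It also shows that $I=\min(0,W(Y_1))=o(1)$ uniformly.

Let $j_*$ be the infimum of $J-1$ over all states, which is finite. By (12), $j_*\ge\min(\gamma-2-o(1),\,\gamma j_*)$. Since $j_*\ge\gamma j_*$ forces $j_*\ge0$, we get $j_*\ge\gamma-2-o(1)$. The amount for waiting in (12) is therefore at least $\gamma(\gamma-2)-o(1)$, which exceeds $\gamma-2+I$. The offer is also strictly worse than the summons.

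The first equation of (14) now follows from (10) and (13). The second follows by averaging (12) over the two memoryless edges. □

### 5.2 Choosing departure times

Consider a robot that keeps waiting at the hub, and index $I$ and $J$ by time. By (14), $I_m\le0$ and

$$\min(I_m,\gamma J_{m+1})\le J_m\le\tfrac12I_m+\tfrac12\gamma J_{m+1}.$$

Iterating, and using that $J$ is bounded, we obtain

$$\inf_{m'\ge m}I_{m'}\le J_m\le0,\qquad J_m<0\iff I_{m'}<0\text{ for some }m'\ge m. \tag{15}$$

We need one more bound. Suppose a set of hub states is closed under waiting and obedient round trips, and that $f\ge-\varphi$ on it for some $\varphi\ge0$. Then (14) and (15) give $\inf J\ge-\varphi+\theta\inf J$. As $\theta\le\frac12$,

$$J\ge-2\varphi\quad\text{on that set.} \tag{16}$$

The layering ensures that the age of a switch's record, when the switch is next read, is the difference between two departure times. The initial trip counts as departing at time $0$. An obedient robot at the hub at time $m$ is therefore in one of three kinds of state.

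*Fresh.* It has made only the initial trip. It went onward at every $X_i$, so $f=P_N(\lambda^m,0)$.

*Clean with label $n$.* It has never visited a $Z$ switch, and its last round trip departed at time $n\ge N$. That trip went onward at every $Y_j$, and no $X_i$ has been read since the initial trip. So $f=P_N(\lambda^m,\lambda^{m-n})$.

*Spoiled.* It has visited a $Z$ switch. Going aside there ends at a leaf, so $\mathbf z\ge0$. The last trip through a $Z$ switch determines $\zeta=\max_iz_i$. No $X_i$ has been read on a later trip, so all $|x_i|\le\zeta$. If that trip was the latest one, then all $|y_j|\le\zeta$. Otherwise the latest trip went onward at every $Y_j$, so $\mathbf y=v\mathbf1$ for some $v\in[0,1]$. In both cases Lemma 4 gives $f\ge0$.

Spoiled states stay spoiled, so $J=0$ in all of them by (16). Write $J[n]$ for the value of $J$ in the clean state with label $n$ at its moment of return, time $n+N$.

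**Lemma 7** *For a code $n\ge N$, we have $J[n]<0$ if and only if $n$ is winning. In the clean state with label $n$ at time $m$, we have $I<0$ if and only if either the final rule takes $n$ to $m$, or a non-final rule does and $m$ is winning. In the fresh state at time $N$, both $I$ and $J$ are negative if $N$ is winning, and both are zero otherwise.*

**Proof:** A round trip that departs at time $m$ from a fresh or clean state returns either spoiled or clean with label $m$. The second outcome has some probability $\nu>0$. Hence

$$I=\min\big(0,\ f+\theta\nu J[m]\big). \tag{17}$$

Apply (16) to the spoiled states together with the clean states whose label is at least $m$. By Lemma 3, $J[m]\ge-2c_3\lambda^{4rm}$ for every integer $m\ge N$, whether or not it is a code. For large $N$ we have $2c_3\lambda^{4rm}<c_2\lambda^{3rm}$. An illegal step thus costs more than everything that can be gained after it.

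In the clean state with label $n$, Lemma 3 and (17) now leave three cases:

- If no rule takes $n$ to $m$, then $I=0$.
- If a non-final rule does, then $I=\theta\nu J[m]$.
- If the final rule does, then no other rule does, since $n$ is a code, and $I<0$.

Every successor $m$ of $n$ satisfies $m\ge2n\ge n+N$, so it is a possible departure time. For a winning code, (15) and induction on the length of a winning sequence give $J[n]<0$.

Let $J_*$ be the infimum of $J[n]$ over the non-winning codes $n\ge N$. The final rule applies to none of them, and their successors are non-winning codes. So (15) gives $J_*\ge\theta J_*$, and $J_*=0$. This proves the first two claims.

In the fresh state, the same estimates give $I=0$ at all times $m>N$, and $I=\theta\nu J[N]$ at time $N$. The last claim follows from (15). □

### 5.3 Completing the proofs

By (10), (13), and obedience, the initial value of $W$ at $X_D$ is

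$$2^{2-D}C\big(\tfrac12-A\big)+2^{-D}\big(\theta_0+\tfrac12\gamma^{N-1}J\big),$$

where $J$ belongs to the fresh state at time $N$. The optimal time from $X_D$ therefore has the form $E_0=K^*+c^*J$. Here $c^*>0$, and $K^*>1$ is a rational number computable from $N$.

Add a start node $s$ with a sure edge to $X_D$ and a memoryless edge to $g$ of probability $1/K^*$, both of length 1. Then

$$E_{sg}=1+(1-1/K^*)\min(E_{sg},E_0).$$

If $N$ is not winning, then $E_0=K^*$ and $E_{sg}=K^*$. If $N$ is winning, then $E_0<E_{sg}<K^*$. In that case, moving to $X_D$ is the unique optimal action when the goal is not visible. Thus

$$E_{sg}<1/p_{sg}\iff N\text{ is winning}. \tag{18}$$

We use Minsky's theorem [16] in the following form. For every recursively enumerable set, some deterministic two-counter machine accepts from the counters $(2^i,0)$ exactly when $i$ is in the set.

**Proof of Theorem 1:** Fix such a machine for the halting set, and let $k=2D+D'+1$. All lower bounds required of $N$ depend only on this machine and on $\lambda$. Given $i$, compute a sufficiently large code $N$ of the initial configuration and build the graph. By Lemma 2 and (18), $E_{sg}<1/p_{sg}$ exactly when $i$ is in the halting set. □

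**Proof of Theorem 2:** There are disjoint recursively enumerable sets $\mathcal A_0,\mathcal A_1$ such that no decidable set contains $\mathcal A_0$ and misses $\mathcal A_1$ [20].

Take a machine that starts with counters $(1,0)$, doubles the first counter any number $i$ of times, and enters a *fork* state. Exactly two instructions leave the fork, and both do nothing. They lead to programs that accept if and only if $i\in\mathcal A_0$ and $i\in\mathcal A_1$, respectively. Fix one sufficiently large initial code $N$, and hence one graph.

Given $i$, we can compute a sequence of codes, linked by non-final rules, from $N$ to a code $n$ of the fork with counters $(2^i,0)$. We can also compute the two successors $m<m'$ of $n$, and which set each belongs to. Consider the following history.

- Neither the edge $s\to g$ nor any exit is visible when observed. The robot moves to $X_D$ and completes the initial trip obediently.
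- At the hub, the summons is visible exactly at the times in the sequence. Each time, the robot takes it, chooses $Y_1$, obeys all switches, and returns clean. At other times it waits.
- No offer is visible before time $m$. At time $m$ the offer is the only visible edge.

Suppose $i\in\mathcal A_0\cup\mathcal A_1$. Then every code in the sequence is winning. By Lemmas 5–7 and the analysis of $s$ above, each action in the history is the unique optimal one. Every optimal strategy therefore takes these actions with probability 1, and the history has positive probability.

Exactly one of $m,m'$ is winning. If it is $m$, then Lemma 7 and (15) give $I<0=J'$ at time $m$, and by (12) the robot must accept the offer. If it is $m'$, then $J'<0=I$, and the robot must wait.

Now suppose an optimal strategy were computable. On input $i$, follow the history and estimate the probability of each prescribed action to within $\frac14$. If an estimate is below $\frac12$, stop and answer $0$. Otherwise the next prefix has positive probability, so the computation can continue. At time $m$, estimate the probability of accepting the offer in the same way. Answer with the index of the set belonging to $m$ if the estimate is at least $\frac12$, and with that of $m'$ otherwise.

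This procedure always halts. It answers $0$ on $\mathcal A_0$ and $1$ on $\mathcal A_1$, a contradiction. □

## 6 Conclusion

Independence of successive observations is essential to the exact solution of the expected shortest path problem. A constant number of edges with arbitrarily weak persistence make the choice between waiting and moving undecidable. They can also make every optimal strategy uncomputable. The time at stake in these choices is very small, and Theorem 3 shows that this is unavoidable: with bounded degree and persistence, logarithmically many recent observations suffice to come within a factor $1+\varepsilon$ of the optimum.

Our construction uses directed edges and carefully chosen probabilities on the memoryless edges. We leave open whether the exact problem is decidable when visibility is symmetric or when all edges follow the same chain. We also leave open whether a polynomial approximation scheme exists for unbounded degree.

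## Appendix A: Proof of Theorem 3

We first bound the value of remembered information in the window model. We then add up the errors made by forgetting it.

Put $\tau=1/(1-\lambda)$. A *situation* is a state of the window model just after an observation, so it includes a record of age $0$. Let $F(\sigma)$ be the optimal remaining time from situation $\sigma$ in that model. For a set $S$ of edges let

$$\omega(S)=\sum_{e\in S}1/p_e.$$

Let $\Omega(\sigma)$ be the value of $\omega$ on the set of all edges recorded as visible in $\sigma$. A fresh draw of the edges at one node has expected weight at most $d$.

**Lemma 8** *There is a constant $C_1$, depending only on $d$ and $\lambda$, such that any two situations at the same node satisfy $F(\sigma)\le F(\sigma')+C_1(1+\Omega(\sigma'))$.*

**Proof:** A *leader* starts in $\sigma'$ and acts optimally. A *follower* starts in $\sigma$ and copies the leader's actions. If the leader takes an edge $e$ that is blocked for the follower, the follower *stalls* until $e$ appears. The expected length of such a stall is at most $\tau/p_e$.

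Number the leader's observations $t=0,1,\dots$. For $t\ge1$, couple observation $t$ with the one the follower makes after copying $t$ actions. For the $i$-th edge $e$ of their common node, the two robots share a uniform variable $\xi_{t,i}\in[0,1]$ and a fresh draw of $e$. A robot with a record of age $k$ sees the recorded state if $\xi_{t,i}<\lambda_e^k$. Otherwise, or if it has no record, it sees the fresh draw. Observations during stalls use independent randomness.

Given the joint past, each robot's observation has the law prescribed by the window model. So $F(\sigma)$ is at most $F(\sigma')$ plus the expected total stall time.

Generate $\xi_{t,i}$ for all $t\ge1$ and $i\le d$. Call step $0$ an *alarm*. Call step $t\ge1$ an alarm if $\min_i\xi_{t,i}<\lambda^{t-t_0}$, where $t_0$ is the previous alarm. We claim, by induction, that the two observations agree at any step $t$ that is not an alarm.

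- If the node was observed at a step strictly between $t_0$ and $t$, the robots saw the same thing at the last such step and have not stalled since. They have the same record, or both have erased it.
- Otherwise any record of the node has age at least $t-t_0$, and both robots see the fresh draws.

Thus stalls occur only at alarms.

The alarms depend only on the variables $\xi_{t,i}$ and form a terminating renewal process. A gap equals $j$ with probability at most $d\lambda^j$. It is infinite with probability

$$c=\prod_{j\ge1}(1-\lambda^j)^d>0.$$

Let $\Gamma(x)$ be the generating function of the finite gaps. The alarm probabilities have generating function $1/(1-\Gamma(x))$. Hence the expected number of alarms is $1/c$, and the expected sum of their indices is $\Gamma'(1)/c^2\le d\tau^2/c^2$.

Let $D_t$ be the set of edges freshly drawn as visible at step $t$, taken to be empty once the goal is reached. An edge $e$ taken by the leader at step $t$ was recorded as visible in $\sigma'$ or lies in one of $D_1,\dots,D_t$. So

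$$1/p_e\le\Omega(\sigma')+\omega(D_1)+\dots+\omega(D_t).$$

Conditional on all the $\xi_{t,i}$, each $\omega(D_j)$ has mean at most $d$. Summing over the alarms bounds the expected stall time by $\tau\big(\Omega(\sigma')/c+d^2\tau^2/c^2\big)$. We may take $C_1=d^2\tau^3/c^2$. □

**Proof of Theorem 3:** Run any strategy in the true environment. Let $S_t$ be the set of edges visible at observation $t$, with $S_t=\emptyset$ for $t<0$. Let $S_t^-$ be the set seen at the previous observation of the same node, or $\emptyset$ if there was none. Let $\sigma_t$ be the situation obtained by erasing all records older than $H$.

Stop after $n$ actions or at the goal, whichever comes first. Let $T$ be the number of actions taken, and put $\Sigma=\sum_{t<T}\omega(S_t)$.

By (1), the conditional mean of $\omega(S_t)$ is at most $d+\lambda\,\omega(S_t^-)$. Each observation serves as $S_t^-$ for at most one $t$. Therefore $\mathbb E\Sigma\le d\,\mathbb ET+\lambda\,\mathbb E\Sigma$, that is,

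$$\mathbb E\Sigma\le d\tau\,\mathbb ET. \tag{19}$$

Let $\tilde\sigma_{t+1}$ be the situation that the window model would produce from $\sigma_t$ under the chosen action. Couple it with $\sigma_{t+1}$ by using the same fresh draws $D_{t+1}$. The two differ only if the new node has a record older than $H$ and one of its edges has not been redrawn since. Given the past, this event has probability at most $d\lambda^H$ and is independent of $D_{t+1}$.

Even then, the two situations differ only in the current observation, and both versions of it are contained in $D_{t+1}\cup S_{t+1}^-$. Their other records come from the preceding $H$ observations. By Lemma 8, the conditional mean of $|F(\sigma_{t+1})-F(\tilde\sigma_{t+1})|$ is at most

$$d\lambda^HC_1\Big(1+d+\omega(S_{t+1}^-)+\sum_{j=0}^{H-1}\omega(S_{t-j})\Big).$$

Summing over $t<T$ and using (19), the total expected error is at most $\eta\,\mathbb ET$, where

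$$\eta=d\lambda^HC_1\big(1+d+(H+1)d\tau\big).$$

Choose $H=O(\log(1/\varepsilon))$ so that $\eta\le\varepsilon/3$.

For an action of duration $l$, the optimality equation of the window model gives $F(\sigma_t)\le l+\mathbb E[F(\tilde\sigma_{t+1})\mid\text{past}]$. Equality holds for the window-optimal action. Put $F_0=\mathbb EF(\sigma_0)$ and sum over $t<T$, noting that $T$ is at most the elapsed time and that $F$ is bounded and nonnegative. Then let $n\to\infty$.

For a truly optimal strategy we obtain $F_0\le(1+\eta)E_{sg}$. For the window-optimal strategy, with true expected time $E'$, we obtain $(1-\eta)E'\le F_0$. Hence

$$E_{sg}\le E'\le\frac{F_0}{1-\eta}\le\frac{1+\eta}{1-\eta}\,E_{sg}\le(1+\varepsilon)E_{sg},$$

and $F_0$ estimates $E_{sg}$ with relative error at most $\eta$.

It remains to bound the running time. A situation is determined by a starting node and a sequence of at most $H+1$ observations and actions. For fixed $d$ and $\lambda$, the number of situations is therefore at most the number of nodes times $(1/\varepsilon)^{O(1)}$. The transition probabilities are rationals of polynomial size. The window model is a finite stochastic shortest path problem with positive costs and a proper strategy [5], so linear programming solves it exactly in polynomial time. □
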